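# A Short Proof of Global Convergence of a Smoothing Newton Method for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma, Nie and Liang showed that their smoothing Newton method for the nonlinear complementarity problem drives the residual to zero if a level set is bounded and the smoothed Jacobians are nonsingular on it. We give a short proof of this theorem, under the same assumptions, from a single nonincreasing sequence. Their companion theorem on superlinear convergence is false as stated, as a one-dimensional linear example shows. We prove its conclusion when, in addition to its hypotheses, the solution is strictly complementary or the smoothing parameter is capped by the squared residual at each reduction.

*Key words:* Nonlinear complementarity problem, Smoothing Newton method, Global convergence, Degenerate solution.

## 1. Introduction

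Given a continuously differentiable mapping $F:R^n\to R^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$
Its solutions are the zeros of the componentwise minimum
$$H(x)=\min\{x,F(x)\}. \tag{1.2}$$

The smoothing Newton method of Chen, Qi and Sun [2] solves such an equation by using the Jacobian of a smooth approximation $H_\mu$ as the Newton matrix; see also [3, 5]. Ma, Nie and Liang [1] combined it with a piecewise cubic $H_\mu$ and the derivative-free line search of Li and Fukushima [4]. They state two convergence theorems.

The global theorem [1, Theorem 4.4] is proved below at full strength as Theorem 4.1. We keep the outline that goes back to [2]: the iterates stay in a level set, $\mu$ is reduced infinitely often, and the residual tends to zero. All three facts now follow from one inequality, (4.1), and the following parts of the proof in [1] are no longer needed.

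- *Lipschitz dependence of $H_\mu$ on $\mu$* (Lemmas 2.1 and 2.2 there). Since $\mu$ is either kept or at least halved, the triangle inequality suffices.
- *The invariant $\mu_k\le\gamma\|H(x_k)\|$ and the relative bounds between the two residuals* (Remark 3.2 and Lemma 4.1 there).
- *The decay estimates along the reduction steps* (Lemma 4.3 there). The residual norm has a limit, and passing to the limit in the algorithm's own tests shows that it is zero.
- *The convergent subsequences of points and directions, the two cases for the limiting stepsize, and the inner-product computation.* While $\mu$ is constant, one fixed stepsize always passes the line search.

We know of no simpler proof. Our detailed comparison is with [1]; for the arguments of [2, 5], which treat related algorithms, we rely on recollection. Two ingredients are borrowed. Our monotone sequence is a variant of the telescoping sum that [1, Lemma 4.2] uses for boundedness, and (4.3) is the usual estimate for a damped inexact Newton step, as in Eisenstat and Walker [6].

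The local theorem [1, Theorem 4.5] asserts superlinear convergence when the generalized Jacobians at an accumulation point are also nonsingular. It cannot be proved at full strength, because Example 5.1 contradicts it. Theorem 4.4 below shows that its hypotheses do give convergence of the whole sequence, and recovers the asserted rates under either of two additional conditions.

As for notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\nabla F$ is the Jacobian of $F$, and $t_+=\max\{t,0\}$. The set $\partial_CH(x)$ consists of the matrices whose $i$th row lies in Clarke's generalized gradient of the $i$th component of $H$ at $x$.

Sections 2 and 3 recall the smoothing function and the algorithm. Section 4 contains the convergence proofs, and Section 5 the counterexample.

## 2. Preliminaries

Let $p(t)=t_++\frac16(1-|t|)_+^3$. This function is continuously differentiable, with
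$$p'(t)=\tfrac12(1+t)_+^2\quad(t\le0),\qquad p'(t)=1-\tfrac12(1-t)_+^2\quad(t\ge0).$$
For $\mu>0$, the smoothing function $H_\mu$ has components
$$h_i(x,\mu)=x_i-\mu\,p\Big(\frac{x_i-F_i(x)}{\mu}\Big), \tag{2.1}$$
and we put $H_0=H$. This is the function of [1]. The labels $\beta_1,\beta_2$ are interchanged by a misprint in formula (2.4) there, which would make the function discontinuous; the derivative formula (2.7) there agrees with (2.1).

For $\mu>0$, the mapping $H_\mu$ is continuously differentiable and
$$\nabla H_\mu(x)=I-B+B\nabla F(x),\qquad B=\operatorname{diag}(b_i),\quad b_i=p'\Big(\frac{x_i-F_i(x)}{\mu}\Big)\in[0,1]. \tag{2.2}$$
Since $\min\{a,b\}=a-(a-b)_+$ and $0\le p(t)-t_+\le\frac16$, we have
$$\|H_\mu(x)-H(x)\|\le c\mu\quad\text{for all }x,\qquad c=\sqrt n/6. \tag{2.3}$$

## 3. Algorithm

Fix positive numbers $\eta_k$ with $\sum_{k\ge0}\eta_k\le\eta<\infty$. In [1, (3.2)] the sum is printed from $k=1$, but it is used from $k=0$ in the proof of Lemma 4.2 there.

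**Algorithm 3.1** (Ma, Nie and Liang [1]).

(S.0) Take $\rho_1,\rho_2\in(0,1)$, $\sigma_1,\sigma_2>0$, $0<\gamma<\min\{\frac1{3\sqrt n},\frac{\rho_2}{\sqrt n}\}$, $x_0\in R^n$ and $0<\mu_0\le\frac\gamma2\|H(x_0)\|$. Put $k=0$.

(S.1) Stop if $H(x_k)=0$. Otherwise compute $d_k$ from
$$\nabla H_{\mu_k}(x_k)d_k=-H(x_k). \tag{3.1}$$

(S.2) Put $\lambda_k=1$ and skip (S.3) if
$$\|H_{\mu_k}(x_k+d_k)\|\le\rho_2\|H_{\mu_k}(x_k)\|-\sigma_1\|d_k\|^2. \tag{3.2}$$

(S.3) Take for $\lambda_k$ the largest $\lambda\in\{1,\rho_1,\rho_1^2,\dots\}$ with
$$\|H_{\mu_k}(x_k+\lambda d_k)\|\le\|H_{\mu_k}(x_k)\|-\sigma_2\|\lambda d_k\|^2+\eta_k. \tag{3.3}$$

(S.4) Put $x_{k+1}=x_k+\lambda_kd_k$.

(S.5) If (3.2) holds or
$$\gamma\|H(x_{k+1})\|\le\mu_k, \tag{3.4}$$
put
$$\mu_{k+1}=\min\{\tfrac\gamma2\|H(x_{k+1})\|,\ \tfrac12\mu_k\}. \tag{3.5}$$
Otherwise keep $\mu_{k+1}=\mu_k$.

(S.6) Increase $k$ by one and return to (S.1).

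**Remark 3.2.** The search in (S.3) is finite because $\eta_k>0$. Also, $\mu_k>0$ whenever $H(x_k)\ne0$, and (S.0) implies $3c\gamma\le1$. Let $K$ be the set of indices at which (3.2) or (3.4) holds. Then
$$\mu_{k+1}\le\tfrac12\mu_k\quad(k\in K),\qquad \mu_{k+1}=\mu_k\quad(k\notin K). \tag{3.6}$$

## 4. Convergence Analysis

The following assumption is that of [1].

**Assumption A.**

(i) The set $\Omega=\{x:\|H(x)\|\le2\|H(x_0)\|+\eta\}$ is bounded.

(ii) $\nabla H_\mu(x)$ is nonsingular whenever $x\in\Omega$ and $\mu>0$.

**Theorem 4.1.** *Under Assumption A, Algorithm 3.1 is well defined and its iterates lie in $\Omega$. Unless it stops at a solution, $K$ is infinite and*
$$\lim_{k\to\infty}H(x_k)=0.$$
*In particular, all accumulation points of $\{x_k\}$ solve NCP($F$).*

*Proof.* Put $\sigma=\min\{\sigma_1,\sigma_2\}$ and
$$V_k=\|H_{\mu_k}(x_k)\|+3c\mu_k+\sum_{j\ge k}\eta_j .$$

*Step 1: $V_k$ is nonincreasing.* For every $x$,
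$$\|H_{\mu_{k+1}}(x)-H_{\mu_k}(x)\|\le3c(\mu_k-\mu_{k+1}).$$
Indeed, both sides vanish if $k\notin K$. If $k\in K$, the left side is at most $c(\mu_k+\mu_{k+1})$ by (2.3), and $\mu_{k+1}\le\mu_k/2$. Taking $x=x_{k+1}$ and using (3.2) or (3.3), we obtain
$$V_{k+1}\le V_k-\sigma\|\lambda_kd_k\|^2. \tag{4.1}$$
Hence, by (2.3) and $4c\mu_0\le\|H(x_0)\|$,
$$\|H(x_k)\|\le V_k\le V_0\le\|H(x_0)\|+4c\mu_0+\eta\le2\|H(x_0)\|+\eta .$$
So each iterate lies in $\Omega$, where (3.1) is uniquely solvable, and the algorithm is well defined by induction. Assume from now on that it does not stop. By (4.1),
$$V_k\to L\ \text{ for some }L\ge0,\qquad \lambda_kd_k\to0. \tag{4.2}$$

*Step 2: $K$ is infinite.* Suppose not. Then for all large $k$, the parameter $\mu_k$ is a constant $\mu>0$ and $\lambda_k$ comes from (S.3). Since (3.4) fails and $1/\gamma\ge3c$, the iterates eventually lie in the compact set
$$C=\{x\in\Omega:\|H(x)\|\ge3c\mu\}.$$
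On $C$ we have $\|H_\mu(x)\|\ge2c\mu$, and $d(x)=-\nabla H_\mu(x)^{-1}H(x)$ is continuous and nowhere zero. Because $\nabla H_\mu$ is uniformly continuous on bounded sets, the following holds uniformly on $C$ as $\lambda\downarrow0$:
$$\begin{aligned}\|H_\mu(x+\lambda d(x))\|&=\|(1-\lambda)H_\mu(x)+\lambda(H_\mu(x)-H(x))\|+o(\lambda)\\&\le\|H_\mu(x)\|-\lambda c\mu+o(\lambda).\end{aligned} \tag{4.3}$$
The term $\sigma_2\|\lambda d(x)\|^2$ is also uniformly $o(\lambda)$. Thus one fixed power $\bar\lambda$ of $\rho_1$ satisfies (3.3) for all large $k$. Then $\|\lambda_kd_k\|\ge\bar\lambda\min_{x\in C}\|d(x)\|>0$ for these $k$, contrary to (4.2).

*Step 3: $L=0$.* By Step 2 and (3.6), $\mu_k\to0$. The definition of $V_k$ and (2.3) now show that $\|H_{\mu_k}(x_k)\|$, $\|H(x_k)\|$ and $\|H_{\mu_k}(x_{k+1})\|$ all tend to $L$. One of the tests (3.2), (3.4) holds infinitely often, and in the limit gives $L\le\rho_2L$ or $\gamma L\le0$. Hence $L=0$. The last assertion follows from the continuity of $H$. $\square$

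**Remark 4.2.** The proof works in any norm, for any continuous $H$ and any continuously differentiable mappings $H_\mu$ with $\|H_\mu-H\|\le c\mu$ and $3c\gamma\le1$. From (3.5) it uses only (3.6) and the positivity of $\mu_k$ before termination. In particular, Theorem 4.1 and (4.2) remain valid when (3.5) is replaced by
$$\mu_{k+1}=\min\{\tfrac\gamma2\|H(x_{k+1})\|,\ \tfrac12\mu_k,\ \|H(x_{k+1})\|^2\}. \tag{4.4}$$
Tying the smoothing parameter to a squared residual is a known device; see, for example, [7].

The global analysis is complete, and the rest of this section corrects the local theorem. By the rule for a finite maximum of smooth functions [9, Proposition 2.3.12], $\partial_CH(x)$ is the compact set of matrices $I-D+D\nabla F(x)$ with $D$ diagonal and
$$D_{ii}=1\ \text{ if }x_i>F_i(x),\qquad D_{ii}=0\ \text{ if }x_i<F_i(x),\qquad D_{ii}\in[0,1]\ \text{ otherwise}.$$

With $B$ as in (2.2), define
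$$w(x,\mu)=(I-B)x+BF(x)-H(x).$$
If $|x_i-F_i(x)|\ge\mu$, then $w_i=0$ and $h_i(x,\mu)=\min\{x_i,F_i(x)\}$. Otherwise $0\le w_i\le|x_i-F_i(x)|<\mu$. Thus
$$\|w(x,\mu)\|\le\sqrt n\,\mu. \tag{4.5}$$

Given a point $x^*$, we also write
$$E(x)=\nabla F(x)(x-x^*)-F(x)+F(x^*).$$
Then $E(x)=o(\|x-x^*\|)$. If $\nabla F$ is Lipschitzian at $x^*$, then $E(x)=O(\|x-x^*\|^2)$.

**Lemma 4.3.** *Let $H(x^*)=0$, and let every matrix in $\partial_CH(x^*)$ be nonsingular. There are $M,\delta>0$ such that, whenever $\|x-x^*\|\le\delta$ and $0<\mu\le\delta$, the vector $d=-\nabla H_\mu(x)^{-1}H(x)$ exists and*
$$\|x+d-x^*\|\le M(\|w(x,\mu)\|+\|E(x)\|), \tag{4.6}$$
$$\|x-x^*\|\le2M\|H(x)\|. \tag{4.7}$$

*Proof.* For small $\delta$, we have $b_i=1$ when $x_i^*>F_i(x^*)=0$, and $b_i=0$ when $F_i(x^*)>x_i^*=0$. For the remaining indices, $x_i^*=F_i(x^*)=0$. Therefore
$$(I-B)x^*+BF(x^*)=0,\qquad I-B+B\nabla F(x^*)\in\partial_CH(x^*).$$
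By the second relation, $\nabla H_\mu(x)$ is within $\|\nabla F(x)-\nabla F(x^*)\|$ of a fixed compact set of nonsingular matrices. So $\|\nabla H_\mu(x)^{-1}\|\le M$ for some $M$, once $\delta$ is small. The first relation gives
$$\nabla H_\mu(x)(x+d-x^*)=\nabla H_\mu(x)(x-x^*)-H(x)=w(x,\mu)+BE(x),$$
which proves (4.6). As $\|d\|\le M\|H(x)\|$, it follows that
$$\|x-x^*\|\le M(\|H(x)\|+\sqrt n\,\mu+\|E(x)\|).$$
Let $\mu\downarrow0$, and shrink $\delta$ so that $M\|E(x)\|\le\frac12\|x-x^*\|$. This yields (4.7). $\square$

**Theorem 4.4.** *Let Assumption A hold, and let $\{x_k\}$ be an infinite sequence produced by Algorithm 3.1 with update (3.5) or (4.4). Let $x^*$ be an accumulation point at which every matrix in $\partial_CH(x^*)$ is nonsingular. Then $x_k\to x^*$. Suppose in addition that*

(a) *$x_i^*+F_i(x^*)>0$ for all $i$, or*

(b) *the update (4.4) is used.*

*Then the convergence is Q-superlinear, and it is Q-quadratic if $\nabla F$ is Lipschitzian at $x^*$.*

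*Proof.* By Theorem 4.1 and Remark 4.2, $H(x^*)=0$, so Lemma 4.3 applies. Put $r_k=\|x_k-x^*\|$.

Convergence follows from the standard argument for an isolated accumulation point (cf. [8]). For large $k$, both $2M\|H(x_k)\|$ and $\|x_{k+1}-x_k\|$ are at most $\delta/2$. For such $k$, if $r_k\le\delta$, then $r_k\le\delta/2$ by (4.7), and so $r_{k+1}\le\delta$. Since $x^*$ is an accumulation point, $r_k\le\delta$ for all large $k$. Now (4.7) gives $r_k\to0$.

For the rate, consider large $k$ with $k-1\in K$. In case (a), $w(\cdot,\mu_k)$ and $H_{\mu_k}-H$ vanish on a fixed neighbourhood of $x^*$, because $\mu_k\to0$. In case (b), $\mu_k\le\|H(x_k)\|^2=O(r_k^2)$ because $H$ is locally Lipschitz, so both functions are uniformly $O(r_k^2)$ by (4.5) and (2.3). In either case, (4.6) gives
$$\|x_k+d_k-x^*\|\le M\|E(x_k)\|+O(r_k^2)=o(r_k). \tag{4.8}$$
Consequently $\|d_k\|=O(r_k)$ and $H(x_k+d_k)=o(r_k)$. Together with (4.7), this shows that
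$$\|H_{\mu_k}(x_k+d_k)\|+\sigma_1\|d_k\|^2=o(r_k),\qquad \|H_{\mu_k}(x_k)\|\ge\frac{r_k}{2M}-O(r_k^2).$$
Hence (3.2) holds, so $k\in K$ and $x_{k+1}=x_k+d_k$. Since $K$ is infinite, induction extends this to all large $k$. Both rates now follow from (4.8) and the bounds on $E$. $\square$

## 5. A Counterexample

Theorem 4.5 of [1] asserts the rates of Theorem 4.4 for the update (3.5) without condition (a). The following example refutes this for every admissible choice of $\rho_1,\rho_2,\sigma_1,\sigma_2,\gamma$ and $\{\eta_k\}$.

**Example 5.1.** *Let $n=1$ and*
$$F(x)=\Big(1+\frac\gamma4\Big)x,\qquad 0<x_0\le\frac{\rho_2}{2\sigma_1},\qquad \mu_0=\frac\gamma2x_0 .$$
*Assumption A holds, $\nabla F$ is constant, and all elements of $\partial_CH(0)$ are nonsingular. Nevertheless, Algorithm 3.1 converges only linearly to the solution $0$:*
$$x_k=q^kx_0,\qquad q=\frac{\gamma}{32+\gamma}.$$

*Proof.* The hypotheses hold because $|H(x)|\ge|x|$, $\nabla H_\mu(x)\in[1,1+\gamma/4]$ and $\partial_CH(0)=[1,1+\gamma/4]$.

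Suppose that $0<x_k\le x_0$ and $\mu_k=\gamma x_k/2$, as is the case for $k=0$. Then $H(x_k)=x_k$ and $(x_k-F(x_k))/\mu_k=-\frac12$. Since $p'(-\frac12)=\frac18$,
$$\nabla H_{\mu_k}(x_k)=1+\frac\gamma{32},\qquad x_k+d_k=qx_k .$$
Using (2.3), $|d_k|\le x_k$ and $\gamma<\rho_2<1$, we find
$$|H_{\mu_k}(qx_k)|+\sigma_1d_k^2\le\Big(\frac\gamma{32}+\frac\gamma{12}+\frac{\rho_2}2\Big)x_k\le\frac58\rho_2x_k\le\rho_2\Big(1-\frac\gamma{12}\Big)x_k\le\rho_2|H_{\mu_k}(x_k)|.$$
So (3.2) holds and $x_{k+1}=qx_k$. As $q<\frac12$, (3.5) gives $\mu_{k+1}=\gamma x_{k+1}/2$, which completes the induction. $\square$

For instance, take $\sigma_1=0.25$ and $\rho_2=0.9$, as in the experiments of [1]. With $\gamma=\frac14$, $F(x)=\frac{17}{16}x$, $x_0=1$ and $\mu_0=\frac18$, the iterates are exactly $x_k=129^{-k}$.

The faulty step in [1] is the claim that the matrix defined in (3.11) there belongs to $\partial_CH(x)$. This can fail when $0<|x_i-F_i(x)|<\mu$. In Example 5.1, the distance from $\nabla H_{\mu_k}(x_k)$ to $\partial_CH(x_k)=\{1\}$ equals $\gamma/32$ for every $k$, whereas [1, (3.15)] would make it tend to zero.

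## References

[1] C.-F. Ma, P.-Y. Nie and G.-P. Liang, A new smoothing equations approach to the nonlinear complementarity problems, *J. Comput. Math.,* **21** (2003), 747-758.

[2] X. Chen, L. Qi and D. Sun, Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities, *Math. Comp.,* **67** (1998), 519-540.

[3] C. Kanzow and H. Pieper, Jacobian smoothing methods for nonlinear complementarity problems, *SIAM J. Optim.,* **9** (1999), 342-373.

[4] D.-H. Li and M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, *Optim. Methods Softw.,* **13** (2000), 181-201.

[5] D.-H. Li and M. Fukushima, Smoothing Newton and quasi-Newton methods for mixed complementarity problems, *Comput. Optim. Appl.,* **17** (2000), 203-230.

[6] S. C. Eisenstat and H. F. Walker, Globally convergent inexact Newton methods, *SIAM J. Optim.,* **4** (1994), 393-422.

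[7] L. Qi, D. Sun and G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Math. Program.,* **87** (2000), 1-35.

[8] J. J. Moré and D. C. Sorensen, Computing a trust region step, *SIAM J. Sci. Statist. Comput.,* **4** (1983), 553-572.

[9] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.
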